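\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\title{The multigrid V-cycle with Richardson smoothing\\
for shifted positive definite linear systems\\
and the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\tb}[1]{|\hskip-.08em|\hskip-.08em|#1|\hskip-.08em|\hskip-.08em|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\begin{document}
\maketitle

\begin{abstract}
Time discretization of a parabolic problem leads to systems with matrix
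$zI+A$, where $A$ is positive definite and $z$ is complex. We apply the
symmetric V-cycle, with Galerkin coarse operators and Richardson smoothing,
directly to such a system. We prove that it converges whenever $\Re z\ge0$,
for any nested subspaces and any number of smoothing steps. If this number is
fixed and the spectral bounds used on the levels grow geometrically, the rate
is controlled by the contraction number $\delta$ of the unshifted cycle. The
bound is uniform in a sector that exceeds the half plane by an angle of order
$\sqrt{1-\delta}$, and this order is sharp. For linear finite elements on
uniformly refined meshes, we show that $\delta$ stays away from $1$ for every
bounded, measurable, uniformly positive definite diffusivity. One pre- and one
post-smoothing step then give mesh independent convergence for multigrid
waveform relaxation, for discontinuous Galerkin, Gauss and Radau~IIA time
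stepping, and at all nodes of a suitable Laplace inversion contour.
\end{abstract}

\section{Introduction}
Suppose that $A$ is a Hermitian positive definite operator on a complex inner
product space $V$ of finite dimension. Our subject is the multigrid solution of
\begin{equation}\label{eq}
A_zw=g,\quad\text{where } A_z:=zI+A,\quad z=x+iy\notin(-\infty,0).
\end{equation}
We write $\|v\|_1=(Av,v)^{1/2}$ and $\|v\|_{-1}=(A^{-1}v,v)^{1/2}$, and use the
same symbols for the induced operator norms.

The equation arises in several ways from the semidiscrete heat equation
\begin{equation}\label{ivp}
u_t+Au=f(t)\quad\text{for } t>0,\qquad u(0)=u_0.
\end{equation}
In the method of Sheen, Sloan and Thom\'ee \cite{SST}, the inverse Laplace
transform is approximated by a quadrature sum
\begin{equation}\label{quad}
U(t)=\frac{\Delta\xi}{2\pi i}\sum_{j=-q}^q e^{z_jt}\,z'(j\Delta\xi)\,
A_{z_j}^{-1}g(z_j),\qquad z_j=z(j\Delta\xi),
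\end{equation}
where $g=u_0+\hat f$ and $z(\xi)$ is a contour that runs into the left half
plane. For an implicit Runge--Kutta method the shifts are the reciprocal
eigenvalues of the coefficient matrix, divided by the time step. For waveform
relaxation on the half line they fill the right half plane.

McLean and Thom\'ee \cite{MT} studied Richardson and conjugate gradient
iterations for \eqref{eq}. In their work multigrid serves as a Hermitian
preconditioner, built for a real shift. The outer Richardson iteration then
needs a complex parameter that depends on spectral bounds for the
preconditioner. Their conjugate gradient method avoids this, but with a general
preconditioner it has a long recurrence and no proved rate. One may instead
dispense with the outer iteration, and use the Richardson step as the smoother
in a V-cycle for $A_z$ itself. We ask for which $z$ this cycle converges, and
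how fast.

For real $z\ge0$ the theory is classical. Braess and Hackbusch \cite{BH} showed
that one smoothing step suffices under full elliptic regularity, and regularity
was later removed; see \cite{BPWX,BP,Xu,Ys}. These proofs use that the coarse
grid correction is an orthogonal projection in the energy norm. For complex $z$
it is an oblique projection and may increase the error.

Non-Hermitian V-cycles have been treated by perturbation, with a sufficiently
fine coarsest mesh \cite{BKP,GP}, and under algebraic hypotheses on the
smoothers and transfer operators \cite{NR}. For complex shifts there are local
Fourier analyses \cite{HG,HL}, and W-cycle estimates for the closely related
systems of optimal control \cite{TZ}. Lubich and Ostermann \cite{LO} reduced
multigrid waveform relaxation to the study of \eqref{eq} for $\Re z\ge0$; see
also \cite{JV}, and Kirby \cite{Ki} for Runge--Kutta methods. The work closest
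to ours is that of Notay \cite{No}, who bounded the rate of space-time
multigrid by that of the stationary method, for two grids and for the W-cycle.
We know of no such comparison for the V-cycle.

Our main result is a comparison of this kind. Let $E(z)$ be the error operator
of the symmetric V-cycle with Galerkin coarse operators $A_k$ and Richardson
parameters $(z+\lambda_k)^{-1}$, where $\lambda_k\ge\|A_k\|$. Put
$\delta=\|E(0)\|_1$, which is always less than $1$. We show in
Theorem~\ref{main} that
\begin{equation}\label{intro}
\|E(z)^\ell\|_1\le\frac{10\sqrt\theta}{1-\delta}
\Bigl(1-\frac{1-\delta}{10\sqrt\theta}\Bigr)^{\ell}
\quad\text{for } |\arg z|\le\frac\pi2+\arcsin\frac{\sqrt{1-\delta}}{20\,\theta}.
\end{equation}
The number $\theta$ depends only on the $\lambda_k$ and the numbers of
smoothing steps. With $m$ steps and $\lambda_{k+1}=4\lambda_k$ it is at most
$1+8m/3$. The nested subspaces are arbitrary. In particular, there is no
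regularity assumption and no restriction on the coarsest space or on $|z|$.

In Section~\ref{sec2} we write the cycle as a combination of positive
semidefinite operators that do not depend on $z$. Section~\ref{sec3} proves a
lower bound for such combinations, which replaces the usual monotonicity of the
energy and leads to a resolvent estimate for $E(z)$.

Section~\ref{sec4} concerns linear finite elements on uniformly refined meshes,
with a diffusivity that is only measurable and lies between $\amin>0$ and
$\amax$. We show that $1-\delta\ge c\,\amin/\amax$ for fixed $m$, whatever the
number of levels. The uniform estimates in \cite{BP,Xu,Ys} use a strengthened
Cauchy--Schwarz inequality that needs some piecewise smoothness of the
coefficient. The general bounds that avoid it \cite{BPWX,GO} depend on the
number of levels. We use a martingale estimate in its place. We also show that
the mass matrix may be inverted approximately, so that a cycle costs
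$O(\dim V)$ operations.

Section~\ref{sec5} applies these results to \eqref{ivp}. In Section~\ref{sec6}
we give, for each $\eta\in(0,\pi/2)$ and each $m$, a model problem for which
the cycle diverges at a point with $\arg z=\pi/2+\eta$, and for which
$\sin\eta<9\sqrt{1-\delta}$. Thus the right half plane is the largest sector
about the positive axis that serves for all $A$, and the square root in
\eqref{intro} is sharp. We do not claim that the dependence on $m$ is sharp,
and the proofs do not cover Gauss--Seidel smoothing or non-Galerkin coarse
operators.

\section{A V-cycle with Richardson smoothing}\label{sec2}
Let $V_0\subset V_1\subset\dots\subset V_J=V$ be subspaces, where $J\ge1$ and
$V_0=\{0\}$ is allowed. Let $Q_k$ be the orthogonal projection onto $V_k$, and
put $A_k=Q_kA|_{V_k}$. For $1\le k\le J$ we choose an integer $m_k\ge1$ and a
positive number $\lambda_k\ge\|A_k\|$. The smoothing step on level $k$ is
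\begin{equation}\label{rich}
w\leftarrow w+(z+\lambda_k)^{-1}\bigl(g-(zI+A_k)w\bigr).
\end{equation}
Set $B_0(z)=(zI+A_0)^{-1}$. For $k\ge1$ and $g\in V_k$, we compute $B_k(z)g$ by
starting from $w=0$, taking $m_k$ steps \eqref{rich}, adding the correction
\[
B_{k-1}(z)Q_{k-1}\bigl(g-(zI+A_k)w\bigr),
\]
and taking $m_k$ further steps \eqref{rich}. With $B(z)=B_J(z)$, the iteration
for \eqref{eq} is $w^{\ell+1}=w^\ell+B(z)(g-A_zw^\ell)$. It multiplies the
error and the residual by
\[
E(z)=I-B(z)A_z\quad\text{and}\quad F(z)=I-A_zB(z),
\]
respectively. The number $\theta$ in \eqref{intro} is
\begin{equation}\label{theta}
\theta:=1+\max_{1\le k\le J}\ \lambda_k\sum_{l=k}^J\frac{2m_l}{\lambda_l}\ \ge3.
\end{equation}

A level with $m_k$ smoothing steps is the same as $m_k$ levels with equal
spaces and one step each. We therefore list the spaces from fine to coarse,
repeating $V_k$ exactly $m_k$ times for $k\ge1$:
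\[
V=U_1\supset U_2\supset\dots\supset U_N\supset U_{N+1}=V_0,
\qquad N=m_1+\dots+m_J.
\]
Let $P_j$ be the orthogonal projection onto $U_j$, and $L_j=P_jA|_{U_j}$. Since
$(L_j^{-1}v,v)$ is the maximum of $2\Re(v,\chi)-(A\chi,\chi)$ over
$\chi\in U_j$, we have
\begin{equation}\label{compress}
(L_{j+1}^{-1}P_{j+1}v,P_{j+1}v)\le(L_j^{-1}v,v)\quad\text{for } v\in U_j.
\end{equation}
If $j\le N$ and $U_j$ is a copy of $V_k$, we put
\[
t_{2j-1}=t_{2j}=1/\lambda_k,\qquad K_j=I-t_{2j}L_j,
\quad\text{so that } 0\le K_j\le I.
\]
With $t=t_{2j}$ and $\beta=(1+zt)^{-1}$, the step \eqref{rich} reads
$w\leftarrow\beta K_jw+\beta tg$. Hence the cycle $B^j$ that starts on $U_j$
satisfies
\begin{equation}\label{rec}
B^j=\beta tI+\beta^2tK_j+\beta^2K_jB^{j+1}P_{j+1}K_j,
\end{equation}
with $B^1=B(z)$ and $B^{N+1}=(zI+A_0)^{-1}$.

We next separate the dependence on $z$. Below, $n$ runs from $1$ to
$2N+\dim V_0$. Write a spectral decomposition of $A_0$ as
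\[
A_0=\sum_{n>2N}t_n^{-1}W^{N+1}_n,
\]
with mutually orthogonal projections $W_n^{N+1}$ of rank one. This defines
$t_n$ for $n>2N$. For $j=N,\dots,1$ define operators on $U_j$ by
\begin{equation}\label{Wdef}
\begin{gathered}
W^j_{2j-1}=I-K_j,\qquad W^j_{2j}=K_j-K_jP_{j+1}K_j,\\
W^j_n=K_jW_n^{j+1}P_{j+1}K_j\quad\text{for } n>2j,
\end{gathered}
\end{equation}
and put $W_n=W^1_n$. Let $I_n=\{1,\dots,n\}$ if $n\le2N$, and
$I_n=\{1,\dots,2N\}\cup\{n\}$ otherwise. We shall need the scalars
\[
\gamma_n=\prod_{i\in I_n}\frac1{1+zt_i},\qquad
b_n=\sum_{i\in I_n}t_i\gamma_i,\qquad
\tau_n=\sum_{i\in I_n}t_i.
\]
They satisfy
\begin{equation}\label{scalars}
zb_n=1-\gamma_n\quad\text{and}\quad\tau_n\le\theta t_n.
\end{equation}
The first relation is a telescoping sum. The second follows from \eqref{theta},
where for $n>2N$ we use $t_n^{-1}\le\|A_0\|\le\lambda_1$.

\begin{lemma}\label{repr}
The operators $W_n^j$ are Hermitian, positive semidefinite and independent of
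$z$, and $\sum_{n\ge2j-1}W_n^j=I$ on $U_j$. Moreover,
\[
B(z)=\sum_nb_nW_n,\quad\text{and in particular}\quad B(0)=\sum_n\tau_nW_n.
\]
\end{lemma}
\begin{proof}
We have $W_{2j}^j\ge0$ because $K_j\ge K_j^2\ge K_jP_{j+1}K_j$. The claims
about the $W_n^j$ now follow from \eqref{Wdef} by downward induction, which
also gives $\sum_{n\ge2j}W_n^j=K_j$. Let $b_n^j$ be defined like $b_n$, but
with $t_1,\dots,t_{2j-2}$ omitted. Then $b_n^{N+1}=(z+t_n^{-1})^{-1}$, and, in
the notation of \eqref{rec},
\[
b^j_{2j-1}=\beta t,\qquad b^j_{2j}=\beta t+\beta^2t,\qquad
b^j_n=\beta t+\beta^2t+\beta^2b_n^{j+1}\quad\text{for } n>2j.
\]
Thus $\sum_nb_n^jW_n^j$ satisfies \eqref{rec} and equals $B^{N+1}$ for $j=N+1$.
It therefore equals $B^j$ for all $j$.
\end{proof}

It follows that $B(z)^*=B(\bar z)$, so that
\begin{equation}\label{dual}
E(z)^*=F(\bar z)\quad\text{and}\quad
\|E(z)^\ell\|_1=\|F(\bar z)^\ell\|_{-1}.
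\end{equation}
Upper bounds for combinations of the $W_n$ come from a standard form of the
Cauchy--Schwarz inequality.

\begin{lemma}\label{CS}
Let $X_n\ge0$ and $H>0$ be Hermitian operators, and let $\omega_n>0$ be numbers
with $\sum_n\omega_nX_n\le H^{-1}$. If $v=\sum_nc_nX_nr$ with $c_n\in\C$, then
\[
(Hv,v)\le\sum_n\omega_n^{-1}|c_n|^2(X_nr,r).
\]
\end{lemma}
\begin{proof}
For any $\chi$ we have $|(X_nr,\chi)|^2\le(X_nr,r)(X_n\chi,\chi)$, and hence
\[
|(v,\chi)|^2\le(H^{-1}\chi,\chi)\sum_n\omega_n^{-1}|c_n|^2(X_nr,r).
\]
Now take $\chi=Hv$.
\end{proof}

\section{Convergence for complex shifts}\label{sec3}
The main step is a bound in the opposite direction to Lemma~\ref{CS}. It
depends on the recursive structure \eqref{Wdef}. Throughout this section,
\[
\nu_n:=(W_nr,r)\ge0,\quad\text{where } r\in V.
\]

\begin{lemma}\label{key}
For all $r\in V$ and all complex numbers $\psi_n$,
\begin{equation}\label{keyineq}
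\Bigl\|\sum_n\psi_nW_nr\Bigr\|_{-1}^2\ge
\sum_n\nu_n\sum_{i\in I_n}t_i\bigl(2\Re(\bar\psi_i\psi_n)-|\psi_n|^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Put $r_1=r$ and $r_{j+1}=P_{j+1}K_jr_j$. By \eqref{Wdef},
$(W_n^jr_j,r_j)=\nu_n$ for $n\ge2j-1$. Let
\[
v_j=\sum_{n\ge2j-1}\psi_nW_n^jr_j\quad\text{and}\quad Y_j=(L_j^{-1}v_j,v_j).
\]
Then $Y_1$ is the left side of \eqref{keyineq}, and
$Y_{N+1}=\sum_{n>2N}t_n|\psi_n|^2\nu_n$ is the sum of the terms on the right
with $i>2N$. It suffices to show, for $j\le N$, that $Y_j-Y_{j+1}$ is at least
the sum of the terms with $i=2j-1$ and $i=2j$.

Fix $j$ and write $K=K_j$, $t=t_{2j}$, $p=\psi_{2j}$ and
$d=\psi_{2j-1}-\psi_{2j}$. Set
\[
\zeta=pr_{j+1}-v_{j+1}=\sum_{n>2j}(p-\psi_n)W_n^{j+1}r_{j+1}\in U_{j+1}.
\]
From \eqref{Wdef} we find
\begin{align*}
v_j&=(p+d)(I-K)r_j+pK(r_j-r_{j+1})+Kv_{j+1}\\
&=(pr_j-K\zeta)+d(I-K)r_j.
\end{align*}
On the other hand $v_{j+1}=P_{j+1}(pKr_j-\zeta)$. Let $[v]^2=(L_j^{-1}v,v)$.
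Then \eqref{compress} gives $Y_{j+1}\le[pKr_j-\zeta]^2$. Since
$L_j^{-1}=t(I-K)^{-1}$ commutes with $K$, the mixed terms cancel in
\[
[pr_j-K\zeta]^2-[pKr_j-\zeta]^2
=t|p|^2\bigl((I+K)r_j,r_j\bigr)-t\bigl((I+K)\zeta,\zeta\bigr).
\]
Expanding $Y_j=[v_j]^2$, and using $K\le I$ and $(K\zeta,r_j)=(\zeta,r_{j+1})$,
we obtain
\begin{align*}
t^{-1}(Y_j-Y_{j+1})\ge{}&|p|^2\bigl((I+K)r_j,r_j\bigr)-2\|\zeta\|^2
+|d|^2\bigl((I-K)r_j,r_j\bigr)\\
&+2\Re\bigl(\bar d\,p\,\|r_j\|^2-\bar d\,(\zeta,r_{j+1})\bigr).
\end{align*}
Here $((I-K)r_j,r_j)=\nu_{2j-1}$ and $(Kr_j,r_j)=\sum_{n\ge2j}\nu_n$. Also, using
Lemma~\ref{CS} with $H=I$ and $\omega_n=1$ for the inequality,
\[
(\zeta,r_{j+1})=\sum_{n\ge2j}(p-\psi_n)\nu_n,\qquad
\|\zeta\|^2\le\sum_{n\ge2j}|p-\psi_n|^2\nu_n.
\]
After substitution, the coefficient of $\nu_{2j-1}$ is
$|p+d|^2=|\psi_{2j-1}|^2$. For $n\ge2j$ the coefficient of $\nu_n$ is
\[
2|p|^2-2|p-\psi_n|^2+2\Re(\bar d\psi_n)
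=2\Re\bigl((\bar\psi_{2j-1}+\bar\psi_{2j})\psi_n\bigr)-2|\psi_n|^2.
\]
Multiplied by $t$, these are the required terms.
\end{proof}

The choice $\psi_n=1$ gives the familiar inequality $B(0)\le A^{-1}$. We also
have $B(0)\ge t_1I$. Hence $\delta=\|E(0)\|_1<1$, and the spectrum of
$A^{1/2}B(0)A^{1/2}$ lies in $[1-\delta,1]$. In particular,
\begin{equation}\label{B0}
\|B(0)r\|_1^2\ge(1-\delta)(B(0)r,r)\quad\text{and}\quad
\|B(0)r\|_1\ge(1-\delta)\|r\|_{-1}.
\end{equation}
Another choice of the $\psi_n$ gives information about the resolvent of $F(z)$.

\begin{proposition}\label{resolv}
If $\Re z\le0$ and $z\notin(-\infty,0)$, then for all $\mu\in\C$ and $r\in V$,
\[
\|(F(z)-\mu I)r\|_{-1}^2\ge\|B(z)r\|_1^2
+\sum_n\nu_n\tau_n\bigl(|\mu|^2-|\gamma_n|^2\bigr).
\]
\end{proposition}
\begin{proof}
Put $w=B(z)r$ and $\psi_n=\gamma_n-\mu=1-\mu-zb_n$. By Lemma~\ref{repr},
\[
v:=\sum_n\psi_nW_nr=(1-\mu)r-zw,
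\]
so that $(F(z)-\mu I)r=v-Aw$ and
\begin{equation}\label{expand}
\|(F(z)-\mu I)r\|_{-1}^2=\|v\|_{-1}^2-2\Re(v,w)+\|w\|_1^2.
\end{equation}
We have $\sum_{i\in I_n}t_i\psi_i=b_n-\mu\tau_n$ and
$2\Re(\bar\mu\psi_n)+|\psi_n|^2=|\gamma_n|^2-|\mu|^2$. Lemma~\ref{key}
therefore shows that
\[
\|v\|_{-1}^2\ge2\Re\sum_n\nu_n\bar b_n\psi_n
+\sum_n\nu_n\tau_n\bigl(|\mu|^2-|\gamma_n|^2\bigr).
\]
Since $(r,w)=\sum_n\nu_n\bar b_n$,
\[
\sum_n\nu_n\bar b_n\psi_n-(v,w)=-z\Bigl(\sum_n\nu_n|b_n|^2-\|w\|^2\Bigr).
\]
The expression in parentheses is nonnegative by Lemma~\ref{CS}, so the right
side has nonnegative real part. The result now follows from \eqref{expand}.
\end{proof}

If $z\ne0$ is imaginary, then every $|\gamma_n|<1$, and the proposition already
excludes eigenvalues with $|\mu|\ge1$. We now make this quantitative and move
into the left half plane. We give the result also in the norm
$\tb{v}=(|z|\,\|v\|^2+\|v\|_1^2)^{1/2}$ used in \cite{MT}.

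\begin{theorem}\label{main}
For the cycle of Section~\ref{sec2}, let $\delta=\|E(0)\|_1$, let $\theta$ be
given by \eqref{theta}, and put
\[
\kappa=\frac{5\sqrt\theta}{1-\delta},\qquad\varrho=1-\frac1{2\kappa},\qquad
\eta=\arcsin\frac{\sqrt{1-\delta}}{20\,\theta}.
\]
Then, for all $z$ in the closed sector
$\Sigma=\{z:|\arg z|\le\pi/2+\eta\}\cup\{0\}$,
\[
\|E(z)^\ell\|_1\le2\kappa\varrho^\ell\quad\text{and}\quad
\tb{E(z)^\ell}\le3\kappa\varrho^\ell\quad\text{for }\ell\ge0.
\]
\end{theorem}
\begin{proof}
Suppose first that $z\in\partial\Sigma$, so that $x=-s|z|$ with $s=\sin\eta$.
We begin by estimating $\gamma_n$. With $\ep_i=|z|t_i$,
\[
|1+zt_i|^2=1-2s\ep_i+\ep_i^2\ge
\begin{cases}
1+\ep_i^2/2&\text{if }\ep_i\ge4s,\\
(1-2s\ep_i)(1+\ep_i^2/2)&\text{if }\ep_i<4s.
\end{cases}
\]
If $i'$ is the last index of the second kind in $I_n$, then the $\ep_i$ of that
kind add up to at most $|z|\tau_{i'}\le\theta\ep_{i'}<4\theta s$. Again by
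\eqref{scalars},
\[
\sum_{i\in I_n}t_i^2\ge\frac1\theta\sum_{i\in I_n}t_i\tau_i
\ge\frac{\tau_n^2}{2\theta}.
\]
With $u_n=|z|\tau_n$ it follows that
$|\gamma_n|^{-2}\ge(1-8\theta s^2)(1+u_n^2/(4\theta))$. Since
$8\theta s^2\le1/2$, we conclude that
\begin{equation}\label{gam}
|\gamma_n|^2\le1-\chi_n+16\theta s^2\le2,\quad\text{where }
\chi_n:=\frac{u_n^2}{4\theta+u_n^2}.
\end{equation}
For $|\mu|\ge1$, Proposition~\ref{resolv} now gives
\begin{equation}\label{step1}
\|B(z)r\|_1^2+\sum_n\nu_n\tau_n\chi_n
\le\|(F(z)-\mu I)r\|_{-1}^2+16\theta s^2(B(0)r,r).
\end{equation}

We next compare $B(z)$ with $B(0)$. For $i\in I_n$ we have both
$|1-\gamma_i|\le1+\sqrt2$ and $|1-\gamma_i|=|zb_i|\le\sqrt2\,u_n$. As
$\theta\ge3$, this implies
\[
|1-\gamma_i|^2\le2\min(3,u_n^2)\le2(4\theta+3)\chi_n\le10\theta\chi_n.
\]
Hence $|\tau_n-b_n|^2\le10\theta\tau_n^2\chi_n$. Because $B(0)\le A^{-1}$, we
may apply Lemma~\ref{CS} with $H=A$ and $\omega_n=\tau_n$, and obtain
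\[
\|(B(0)-B(z))r\|_1^2\le10\theta\sum_n\nu_n\tau_n\chi_n.
\]
By the triangle and Cauchy--Schwarz inequalities, $\|B(0)r\|_1^2$ is at most
$1+10\theta\le11\theta$ times the left side of \eqref{step1}. Since
$176\,\theta^2s^2=0.44(1-\delta)$, the first inequality in \eqref{B0} gives
\[
0.56\,\|B(0)r\|_1^2\le11\theta\,\|(F(z)-\mu I)r\|_{-1}^2.
\]
The second inequality in \eqref{B0} then shows that
\[
\|r\|_{-1}\le\kappa\,\|(F(z)-\mu I)r\|_{-1}\quad\text{for }|\mu|\ge1.
\]
Consequently $\|(\mu I-F(z))^{-1}\|_{-1}\le2\kappa$ for $|\mu|\ge\varrho$.
Cauchy's formula on the circle $|\mu|=\varrho$ yields
\begin{equation}\label{Fpow}
\|F(z)^\ell\|_{-1}\le2\kappa\varrho^\ell.
\end{equation}

By Lemma~\ref{repr}, $F(z)=\sum_n(\gamma_nI-b_nA)W_n$. This rational function
has its poles on the negative real axis and vanishes at infinity. The maximum
principle therefore extends \eqref{Fpow} from $\partial\Sigma$ to $\Sigma$, and
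\eqref{dual} gives the first bound of the theorem.

For the second, let $G=|A_z|A^{-1}$ and consider
$G^\alpha A^{1/2}E(z)^\ell A^{-1/2}G^{-\alpha}$ for $0\le\Re\alpha\le1$. Its
norm is at most $2\kappa\varrho^\ell$ for $\Re\alpha=0$ by the first bound, and
for $\Re\alpha=1$ by \eqref{Fpow}, because $A_zE(z)=F(z)A_z$. By the three
lines theorem with $\alpha=1/2$, the same bound holds for $E(z)^\ell$ in the
norm $(|A_z|v,v)^{1/2}$. Finally,
$\tfrac12\tb{v}^2\le(|A_z|v,v)\le\tb{v}^2$ for $z\in\Sigma$.
\end{proof}

\section{Finite elements with a rough diffusivity}\label{sec4}
Let $\Omega$ be a bounded Lipschitz polyhedron in $\R^d$, $d\le3$. Let
$\T_0,\T_1,\dots$ be nested, shape regular triangulations obtained by uniform
refinement, so that the elements of $\T_k$ have diameter comparable to
$2^{-k}$. We take for $V_k\subset H_0^1(\Omega)$ the continuous piecewise
linear functions on $\T_k$, with the $L_2$ inner product, and define $A$ on
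$V=V_J$ by
\[
(Av,w)=(a\nabla v,\nabla w).
\]
The diffusivity $a$ is a measurable Hermitian matrix function with
$0<\amin I\le a\le\amax I$. Let $C_I$ be a constant for the inverse inequality
$\|\nabla v\|^2\le C_I4^k\|v\|^2$ on $V_k$, and choose
\begin{equation}\label{param}
\lambda_k=C_I\amax4^k,\qquad m_k=m\ge1.
\end{equation}
Then $\lambda_k\ge\|A_k\|$, also for $k=0$, and $\theta\le1+8m/3$. It remains to
bound $\delta$.

Up to the end of the proof of Theorem~\ref{rough}, the constants $c$ and $C$
depend only on $\Omega$, $\T_0$, $C_I$ and the shape regularity. For
$\vv=(v_0,\dots,v_J)$ with $v_k\in V_k$, put $|\vv|^2=\sum_k4^k\|v_k\|^2$. We
use the multilevel decomposition theorem \cite{Os,BY}: each $v\in V_J$ may be
written as
\begin{equation}\label{stable}
v=v_0+\dots+v_J,\quad\text{with } v_k\in V_k\text{ and }|\vv|\le C\|\nabla v\|.
\end{equation}

For a rough coefficient, the interaction between two levels need not decay with
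their distance. We show that the sum over all ordered pairs of levels is
bounded nonetheless. The inequality \eqref{carl} in the proof is the classical
martingale form of Carleson's embedding theorem; cf.~\cite{Ga}.

\begin{lemma}\label{para}
If $v_k,w_k\in V_k$ for $0\le k\le J$, then
\[
\Bigl|\sum_{j<k}(a\nabla v_j,\nabla w_k)\Bigr|\le C\amax\,|\vv|\,|\ww|.
\]
\end{lemma}
\begin{proof}
Let $M_j$ be the $L_2$ projection onto the piecewise constants on $\T_j$. If
$T\in\T_j$ and $w\in V_k$ with $k\ge j$, then the divergence theorem and an
inverse trace inequality give
\[
\Bigl|\int_T\nabla w\Bigr|\le|\partial T|^{1/2}\|w\|_{L_2(\partial T)}
\le C2^{(j+k)/2}|T|^{1/2}\|w\|_{L_2(T)}.
\]
Thus
\begin{equation}\label{decay}
\|M_j\nabla w\|\le C2^{-(k-j)/2}\,2^k\|w\|\quad\text{for } w\in V_k,\ j\le k.
\end{equation}
Put $g_k=\sum_{j<k}\nabla v_j$ and $g=\sum_{j\le J}\nabla v_j$. We have
$(\nabla v_j,\nabla v_k)=(\nabla v_j,M_j\nabla v_k)$ and
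$M_{k-1}g-g_k=\sum_{j\ge k}M_{k-1}\nabla v_j$. Hence \eqref{decay} and Young's
inequality for convolutions show that
\begin{equation}\label{gk}
\|g\|^2+\sum_{k=1}^J\|g_k-M_{k-1}g\|^2\le C|\vv|^2.
\end{equation}

Let $a_k=M_ka$ and $D_k=a_k-a_{k-1}$. With $|\cdot|$ the Frobenius norm,
orthogonality on each element of $\T_i$ gives
\[
M_i\sum_{k=i+1}^J|D_k|^2=M_i|a_J|^2-|a_i|^2\le C\amax^2.
\]
Set $\phi_i=\max_{0\le l\le i}|M_lg|^2$ and $\phi_{-1}=0$. The differences
$\phi_i-\phi_{i-1}$ are nonnegative and piecewise constant on $\T_i$. By Doob's
maximal inequality, $\int_\Omega\phi_{J-1}\le4\|g\|^2$. Therefore
\begin{equation}\label{carl}
\sum_{k=1}^J\|D_kM_{k-1}g\|^2
\le\sum_{i=0}^{J-1}\int_\Omega(\phi_i-\phi_{i-1})\sum_{k=i+1}^J|D_k|^2
\le C\amax^2\|g\|^2.
\end{equation}

Now let $G_k=a_kg_k-a_{k-1}g_{k-1}=D_kg_k+a_{k-1}\nabla v_{k-1}$. By
\eqref{gk}, \eqref{carl} and the inverse inequality,
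$\sum_k\|G_k\|^2\le C\amax^2|\vv|^2$. Since $g_k$, $G_k$ and $\nabla w_k$ are
piecewise constant on $\T_k$, and $g_0=0$,
\[
(ag_k,\nabla w_k)=(a_kg_k,\nabla w_k)=\sum_{j=1}^k(G_j,M_j\nabla w_k).
\]
We sum over $k$ and use \eqref{decay} and Young's inequality once more.
\end{proof}

With this lemma in place of the strengthened Cauchy--Schwarz inequality, the
usual subspace correction argument \cite{Xu} applies.

\begin{theorem}\label{rough}
For the finite element problem above, with the parameters \eqref{param},
\[
1-\delta\ge\frac{c\,\amin}{m^2\amax}.
\]
Hence the bounds of Theorem~\ref{main} hold, for all $J$, with
\[
\kappa=Cm^{5/2}\frac{\amax}{\amin},\qquad\varrho=1-\frac1{2\kappa},\qquad
\eta=\frac c{m^2}\Bigl(\frac{\amin}{\amax}\Bigr)^{1/2}.
\]
\end{theorem}
\begin{proof}
Apply the cycle with $z=0$ to $r=Av$. Let $\rho_k\in V_k$ be the right-hand
side passed to level $k$. Let $w_k$ be the result of the first $m$ smoothing
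steps on that level, and put $w_0=0$. Then
\[
\rho_k=Q_kA\Bigl(v-\sum_{l>k}w_l\Bigr)\quad\text{and}\quad
\|w_k\|\le m\lambda_k^{-1}\|\rho_k\|.
\]
By \eqref{rec} and the bound $A_0^{-1}\ge\lambda_0^{-1}I$,
\[
R^2:=\sum_{k=0}^J\lambda_k^{-1}\|\rho_k\|^2\le(B(0)r,r).
\]
Moreover $|\ww|\le Cm\amax^{-1/2}R$. Decomposing $v$ as in \eqref{stable} and
using Lemma~\ref{para}, we find
\begin{align*}
\|v\|_1^2&=\sum_k(\rho_k,v_k)+\sum_{k<l}(a\nabla w_l,\nabla v_k)\\
&\le Cm\amax^{1/2}R\,|\vv|\le Cm(\amax/\amin)^{1/2}R\,\|v\|_1.
\end{align*}
Since $\|v\|_1=\|r\|_{-1}$, this shows that
$A^{-1}\le Cm^2(\amax/\amin)B(0)$, which is the bound for $\delta$.
\end{proof}

For the finite element problem, $\kappa$, $\varrho$, $\eta$ and $\Sigma$ will
from now on refer to these values, and $C$ may depend also on $m$, $\amin$ and
$\amax$.

In matrix form, each step \eqref{rich} involves a solve with the mass matrix, as
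does the basic iteration in \cite{MT}. This solve need not be exact.

\begin{theorem}\label{inexact}
In the setting of Theorem~\ref{rough} there are $\ep>0$, $\varrho_1<1$ and $C$,
independent of $J$ and of $z\in\Sigma$, with the following property. If each
increment in \eqref{rich} is computed in $V_k$ with relative $L_2$ error at most
$\ep$, then the iterates satisfy
\[
\tb{w^\ell-w}\le C\varrho_1^\ell\,\tb{w^0-w}.
\]
\end{theorem}
\begin{proof}
We use the numbering $U_1,\dots,U_{N+1}$ and compare with the real shift $|z|$.
Put $H_j=|z|I+L_j$ and, for $j\le N$,
\[
\alpha_j=(z+t_{2j}^{-1})^{-1},\quad\sigma_j=|z|+t_{2j}^{-1},\quad
S_j=I-H_j/\sigma_j.
\]
Then $I-\alpha_j(zI+L_j)=\alpha_j\sigma_jS_j$. Let
$\pi_j=\prod_{i<j}\alpha_i\sigma_i$. For a step on level $k$ we have
$1\le|\alpha_j|\sigma_j\le1+C\min(|z|/\lambda_k,\lambda_k/|z|)$, and so
$1\le|\pi_j|\le C$ by \eqref{param}. Since $0<H_j\le\sigma_jI$, we have, for
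$u,f\in U_j$,
\begin{equation}\label{energy}
\begin{aligned}
\tb{S_ju+f}^2&\le\tb{u}^2-\sigma_j^{-1}\|H_ju\|^2+2\|H_ju\|\,\|f\|
+\sigma_j\|f\|^2\\
&\le\tb{u}^2-\tfrac12\sigma_j^{-1}\|H_ju\|^2+3\sigma_j\|f\|^2.
\end{aligned}
\end{equation}

Run one cycle with right-hand side $r$, and add arbitrary vectors
$d_j,d_j'\in U_j$ to the two smoothing increments on $U_j$. Let $g_j$ and
$g_j'$ be the residuals used in these two steps, and let $w_j$ be the result on
$U_j$. With $c_j=\alpha_jg_j+d_j$, we have $g_1=r$ and
\begin{align*}
g_{j+1}&=P_{j+1}\bigl(\alpha_j\sigma_jS_jg_j-(zI+L_j)d_j\bigr),\\
g_j'&=g_j-(zI+L_j)(c_j+w_{j+1}),\\
w_j&=\alpha_j\sigma_jS_j(c_j+w_{j+1})+\alpha_jg_j+d_j'.
\end{align*}
Put $D^2=\sum_j\sigma_j(\|d_j\|^2+\|d_j'\|^2)$ and $X^2=(H_1^{-1}r,r)+D^2$.

First apply \eqref{energy} with $u=H_j^{-1}g_j/\pi_j$ and
$f=-H_j^{-1}(zI+L_j)d_j/\pi_{j+1}$, noting that $\|f\|\le\|d_j\|$. Using
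\eqref{compress} for the $H_j$ and summing, we get
\[
(H_{N+1}^{-1}g_{N+1},g_{N+1})+\sum_{j\le N}\sigma_j^{-1}\|g_j\|^2\le CX^2.
\]
In particular $w_{N+1}=(zI+A_0)^{-1}g_{N+1}$ satisfies $\tb{w_{N+1}}\le CX$.
Next apply \eqref{energy} with $u=\pi_{j+1}w_{j+1}$ and
$f=\pi_{j+1}S_jc_j+\pi_j(\alpha_jg_j+d_j')$, so that $S_ju+f=\pi_jw_j$. Summation
bounds $\tb{w_1}^2+\sum_j\sigma_j^{-1}\|H_jw_{j+1}\|^2$ by $CX^2$. Altogether,
\begin{equation}\label{stab}
\tb{w_1}^2+\sum_{j\le N}\sigma_j^{-1}\bigl(\|g_j\|^2+\|g_j'\|^2\bigr)\le CX^2.
\end{equation}

In the inexact cycle, $\|d_j\|\le\ep\|\alpha_jg_j\|$ and
$\|d'_j\|\le\ep\|\alpha_jg_j'\|$, so that $D\le C\ep X$. If $r=A_ze$ and $\ep$
is small, it follows that $D\le C\ep\tb{e}$. By linearity, $w_1-B(z)r$ is the
result of the cycle with right-hand side $0$ and the same $d_j,d_j'$. Hence
\eqref{stab} gives $\tb{w_1-B(z)r}\le C\ep\tb{e}$. Finally, the norm
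$\sup_{\ell\ge0}\varrho^{-\ell}\tb{E(z)^\ell e}$ lies between $\tb{e}$ and
$3\kappa\tb{e}$. In this norm an inexact cycle multiplies the error by at most
$\varrho+C\kappa\ep$, which is less than $1$ for small $\ep$.
\end{proof}

The mass matrix is uniformly spectrally equivalent to its diagonal, so a fixed
number of damped Jacobi steps attains the accuracy $\ep$. One inexact cycle
therefore costs $O(\dim V)$ operations.

\section{Time discretization of the heat equation}\label{sec5}
Because Theorem~\ref{main} is uniform in the right half plane, in a norm that
does not involve $z$, the shift may be replaced by an operator. Let $Z$ act on a
finite-dimensional inner product space $Y$, and consider
\begin{equation}\label{tensor}
(Z\otimes I+I\otimes A)w=g\quad\text{in } Y\otimes V.
\end{equation}
We define the cycle as in Section~\ref{sec2}, on the spaces $Y\otimes V_k$,
with $Z$ in place of $z$. A smoothing step thus applies
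$(Z+\lambda_kI)^{-1}\otimes I$ to the residual.

\begin{theorem}\label{opshift}
Suppose that $\Re(Zv,v)\ge0$ for all $v\in Y$. Then $\ell$ cycles for
\eqref{tensor} multiply the error by at most $2\kappa\varrho^\ell$ in the norm
$((I\otimes A)w,w)^{1/2}$, where $\kappa$ and $\varrho$ are as in
Theorem~\ref{main}.
\end{theorem}
\begin{proof}
The error operator is the matrix-valued rational function $E(z)^\ell$ evaluated
at $Z$. The Cayley transform $(I-Z)(I+Z)^{-1}$ is a contraction. By the
matrix-valued von Neumann inequality \cite{Pa}, every matrix-valued rational
function $\Phi$ that is bounded for $\Re z\ge0$ therefore satisfies
$\|\Phi(Z)\|\le\sup_{\Re z\ge0}\|\Phi(z)\|$. We take
$\Phi(z)=A^{1/2}E(z)^\ell A^{-1/2}$.
\end{proof}

We give four applications to \eqref{ivp}. For the finite element operator of
Section~\ref{sec4}, all the bounds are independent of the spatial mesh, and
they hold already for $m=1$.

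\medskip
\emph{Discontinuous Galerkin time stepping.} Let $Y\subset L_2(0,T)$ consist of
the piecewise polynomials of prescribed degrees on a partition
$0=s_0<\dots<s_M=T$. The equations for all steps together have the form
\eqref{tensor}, with
\[
(Zv,\chi)=\sum_{i=0}^{M-1}\Bigl(\int_{s_i}^{s_{i+1}}v'\bar\chi\,dt
+\bigl(v(s_i^+)-v(s_i^-)\bigr)\bar\chi(s_i^+)\Bigr),\qquad v(s_0^-):=0.
\]
Here $2\Re(Zv,v)=|v(T^-)|^2+\sum_i|v(s_i^+)-v(s_i^-)|^2\ge0$. The rate is thus
independent of the time steps, the polynomial degrees and $T$.

\medskip
\emph{Runge--Kutta methods.} Let the coefficient matrix $\mathcal A$ be
invertible, and let $\mathcal B$ be the diagonal matrix of the weights, assumed
positive. The stage equations have the form \eqref{tensor} with
$Z=(\Delta t\,\mathcal A)^{-1}$. If the method is algebraically stable, then
$\mathcal B\mathcal A+\mathcal A^T\mathcal B\ge0$, and Theorem~\ref{opshift}
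applies in the inner product defined by $\mathcal B$. This covers the Gauss and
Radau~IIA methods, with a rate independent of $\Delta t$ and of the number of
stages.

\medskip
\emph{Waveform relaxation.} Here $z$ is replaced by $d/dt$, as in \cite{LO}. The
smoothing increment for a residual $\rho$ is the solution of
$v_t+\lambda_kv=\rho$ with $v(0)=0$. Suppose that the first error $e^0$ belongs
to $H^1(0,\infty;V)$ and vanishes at $t=0$. Each cycle multiplies the Laplace
transform of the error by $E(z)$, so Theorem~\ref{main} and Plancherel's
theorem give
\[
\int_0^\infty\|e^\ell(t)\|_1^2\,dt
\le4\kappa^2\varrho^{2\ell}\int_0^\infty\|e^0(t)\|_1^2\,dt.
\]

\medskip
\emph{Laplace transformation and quadrature.} The hyperbola used in \cite{MT}
has asymptotic directions $\pm3\pi/4$ and is not contained in $\Sigma$. The next
section shows that the cycle can diverge in those directions. For the problem
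of Section~\ref{sec4} we take instead
\[
z(\xi)=1-\sin\eta\cosh\xi+i\cos\eta\sinh\xi,\qquad\xi\in\R.
\]
This curve lies in $\Sigma$, since
$\Re z+|\Im z|\tan\eta=1-e^{-|\xi|}\sin\eta>0$, and it does not depend on the
mesh. The quadrature error for such hyperbolas is analyzed in \cite{LP}; a
smaller $\eta$ calls for more nodes.

Let $\widetilde U(t)$ be obtained from \eqref{quad} by applying $\ell$ inexact
cycles to each system, starting from zero. On the contour $|z|$ is bounded
below, so $\tb{A_z^{-1}g}\le C\|g\|$. For $\Delta\xi\le1$ and
$0<t_0\le t\le T$, the sum $\Delta\xi\sum_j|e^{z_jt}z'(j\Delta\xi)|$ is bounded
independently of $q$ and $\Delta\xi$. Theorem~\ref{inexact} therefore gives
\[
\|\widetilde U(t)-U(t)\|_1\le C_{t_0,T}\,\varrho_1^\ell\max_j\|g(z_j)\|,
\]
at a cost of $O(\ell\dim V)$ operations for each node.

\section{A model problem}\label{sec6}
We finally show that the sector in Theorem~\ref{main} cannot be essentially
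enlarged. The mechanism is that the fine and coarse spaces may see different
effective diffusivities, however fine they both are.

Let $1/(2h)\ge2$ be an integer. Let $V_1$ and $V_0$ be the spaces of
continuous, $1$-periodic, piecewise linear functions with mean zero on the
uniform meshes of size $h$ and $2h$, respectively. Define
\[
(Av,w)=\int_0^1a\,v'\,\bar w'\,dx,
\]
where $a$ takes the values $1$ and $\ep\in(0,1)$ on alternate fine intervals.
We take $J=1$, $m_1=m$ and $\lambda_1=\lambda:=12/h^2\ge\|A\|$, so that
$\theta=1+2m$.

\begin{theorem}\label{sharp}
Let $0<\eta<\pi/2$, $m\ge1$ and $\ep=\tfrac1{16}\sin^2\eta$. For all
sufficiently small $h$ there is a shift $z$, bounded independently of $h$ and
with $\arg z=\pi/2+\eta$, such that $E(z)$ has an eigenvalue of modulus greater
than $1$. Moreover, $\sin\eta<9\sqrt{1-\delta}$.
\end{theorem}
\begin{proof}
Translation by $2h$ commutes with $A$ and $Q_0$. Hence the two-dimensional space
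\[
X=\{v\in V_1:\ v(x+2h)=e^{4\pi ih}v(x)\}
\]
is invariant under $A$ and $E(z)$. Let $\sigma_-\le\sigma_+$ be the eigenvalues
of $A$ on $X$, with orthonormal eigenvectors $v_\pm$. The space $X\cap V_0$ is
spanned by the normalized coarse interpolant $v_0$ of $e^{2\pi ix}$. Put
$\sigma_0=(Av_0,v_0)$.

The derivative of $v_0$ is constant on each coarse interval, so $\sigma_0$
involves the arithmetic mean of $a$, and $\sigma_0\to2\pi^2(1+\ep)$ as $h\to0$.
The function $v\in X$ that has the same coarse nodal values, but with $av'$
constant on each coarse interval, sees the harmonic mean $2\ep/(1+\ep)$ instead.
Its Rayleigh quotient and Poincar\'e's inequality give
\begin{equation}\label{ratio}
\limsup_{h\to0}\frac{\sigma_-}{\sigma_0}\le\frac{4\ep}{(1+\ep)^2}
<\frac{\sin^2\eta}4\quad\text{and}\quad\sigma_-\ge4\pi^2\ep.
\end{equation}
Testing with a function in $X$ that vanishes at the coarse nodes, we find
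$\sigma_+\ge3/(2h^2)=\lambda/8$. In particular,
$|(v_0,v_+)|^2\le\sigma_0/\sigma_+\to0$.

On $X$ we have $E(z)=S^m(I-R)S^m$, where
\[
S=\frac{\lambda I-A}{\lambda+z}\quad\text{and}\quad
Rv=\frac{(A_zv,v_0)}{z+\sigma_0}\,v_0.
\]
Since $I-R$ has rank one on $X$, the trace $\mu$ of $E(z)|_X$ is an eigenvalue.
In the basis $v_-,v_+$, the diagonal entries of $R$ are $p$ and $1-p$, where
\[
p=|(v_0,v_-)|^2\,\frac{z+\sigma_-}{z+\sigma_0}.
\]
Choose $z=(\sigma_-\sigma_0)^{1/2}e^{i(\pi/2+\eta)}$. Then $|z|$ is bounded
above and below, $p$ is bounded, and
\[
\Re\bigl((z+\sigma_-)(\bar z+\sigma_0)\bigr)
\le|z|\,\sigma_0\bigl(2(\sigma_-/\sigma_0)^{1/2}-\sin\eta\bigr).
\]
By \eqref{ratio} there is a $c>0$ such that $\Re p\le-c$ for small $h$. Now
\[
\mu=(1-p)\Bigl(\frac{\lambda-\sigma_-}{\lambda+z}\Bigr)^{2m}
+p\Bigl(\frac{\lambda-\sigma_+}{\lambda+z}\Bigr)^{2m}
=1-p\bigl(1-(1-\sigma_+/\lambda)^{2m}\bigr)+O(h^2).
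\]
Thus $\Re\mu\ge1+\tfrac{15}{64}c-O(h^2)$, which exceeds $1$ for small $h$.

It remains to estimate $\delta$. This is the maximum of $\|K^mv\|_1^2$, with
$K=I-A/\lambda$, over all $v$ with $\|v\|_1=1$ that are $A$-orthogonal to $V_0$.
Let $\chi$ be the coarse interpolant of such a $v$, minus its mean. Then
$\|v-\chi\|\le(2h/\pi)\|v'\|\le2h/(\pi\sqrt\ep)$, and so
\[
1=(Av,v-\chi)\le\frac{2h}{\pi\sqrt\ep}\,\|Av\|.
\]
Hence $\|K^mv\|_1^2\le1-\|Av\|^2/\lambda\le1-\pi^2\ep/48$. This shows that
$1-\delta\ge\ep/5$, and therefore $\sin\eta=4\sqrt\ep<9\sqrt{1-\delta}$.
\end{proof}

In this example the divergence occurs at $\sin\eta=4(\amin/\amax)^{1/2}$, the
same power of the contrast as in Theorem~\ref{rough}. The coefficient does not
depend on $m$. Thus, at this angle, no fixed number of smoothing steps gives
convergence on all sufficiently fine meshes.

\end{document}
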